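# On Agnostic Learning of Boson Sampling States: Initialization, Local Search, and Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to find the boson sampling state closest to an arbitrary unknown state of light. For $n$ photons in $m$ modes, we return a boson sampling state whose fidelity is within $\varepsilon$ of the best possible, in time polynomial in $m$ for every fixed $\varepsilon$. If the best fidelity exceeds a numerical constant, the time is polynomial in $1/\varepsilon$ as well. That constant cannot be below $1/2$ unless $\mathsf{NP}\subseteq\mathsf{BQP}$. The previous polynomial-time guarantee requires moments that agree with the model to inverse-polynomial accuracy. Our algorithms measure one copy at a time and assume no bound on the energy.

## 1. Introduction.

An agnostic learner competes with the best hypothesis in a class without assuming that the class contains the truth. For quantum states this task is called *agnostic tomography* (Grewal et al., 2024). It is the natural formulation for an experiment, where the prepared state differs from the intended one in unknown ways. Algorithms are known for stabilizer states (Chen et al., 2025), product states (Bakshi et al., 2025) and bosonic Gaussian states (Arulandu et al., 2026), among others.

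*Boson sampling states* are obtained by sending $n$ single photons through an $m$-mode interferometer. They underlie a central proposal for quantum advantage (Aaronson and Arkhipov, 2011), and Aaronson and Grewal (2023) asked whether they can be learned efficiently. The method of Zhao et al. (2024) uses polynomially many copies but exponential time. Iosue et al. (2025) gave a polynomial-time algorithm based on fourth moments, which also covers other Fock inputs and squeezing. Its error bound is of order $m^2$ times the error in the moments, and an arbitrarily small contamination of the state can change the moments by any amount. To our knowledge, efficient agnostic learning has remained open even when the unknown state has a fixed fidelity close to one with the class.

We settle the problem at every fidelity. Let $\mathrm{OPT}$ be the largest fidelity between the unknown state and a boson sampling state. We find a member of the class with fidelity at least $\mathrm{OPT}-\varepsilon$ in time polynomial in $m$ for every fixed $\varepsilon$ (Theorem 5.3). The exponent grows very quickly as $\varepsilon$ decreases. When $\mathrm{OPT}$ exceeds a numerical constant, time $\mathrm{poly}(m,1/\varepsilon)$ suffices (Theorem 4.1). Below $1/2$, such a running time would imply $\mathsf{NP}\subseteq\mathsf{BQP}$ (Theorem 4.2). Bakshi et al. (2025) proved results of these three types for product states, where the tensor factors are known in advance. Here the modes themselves must be learned. We do so in three stages.

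**Initialization.** Heterodyne data from a boson sampling state follow a model of independent component analysis. Robust methods for that model bound the error of each component (see, e.g., Kothari and Steurer, 2017). This is not enough here, since an angle $\delta$ in every photon can reduce the fidelity to $\cos^{2n}\delta$. We bound the *sum* of the squared errors independently of the dimension.

**Local search.** The fidelity is geodesically concave wherever it exceeds a numerical constant, so coordinate ascent can finish the work. Robust statistics was applied to agnostic tomography by Arulandu et al. (2025). Robust heterodyne estimation followed by local refinement is the plan of Arulandu et al. (2026) for Gaussian states.

**Approximation.** At low fidelity, initialization gives only a ball of bounded radius, and the maximizers may form a sphere of growing dimension. We show that a bounded number of statistics nearly determines the fidelity of a suitable near-maximizer. We then construct an interferometer with nearly the same statistics.

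Section 2 sets up the problem, and Sections 3–5 treat the three stages. Section 6 lists remaining questions. All proofs are in Section 7.

## 2. Boson Sampling States.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_1$ for the trace norm. The letters $C,c$ denote positive numerical constants that may change between occurrences. Throughout, $1\le n\le m$, $m\ge2$ and $0<\varepsilon\le1/2$.

### 2.1 Preliminaries.

The Fock space of $m$ modes is the completion of the polynomials in $z\in\mathbb C^m$, with orthonormal basis $|\nu\rangle=z^\nu/\sqrt{\nu!}$ for $\nu\in\mathbb N^m$. A state $\rho$ is a positive operator of trace one on this space. For $U=[u_1,\ldots,u_n]\in\mathbb C^{m\times n}$, put
$$
\psi_U(z)=\prod_{j=1}^n u_j^\top z,\qquad\text{so that}\qquad \langle\psi_U,\psi_V\rangle=\operatorname{per}(U^*V).
$$
The boson sampling states are the unit vectors $\psi_U$ with $U\in\mathrm{St}=\{U:U^*U=I_n\}$. An interferometer is a unitary $m\times m$ matrix $W$. It acts by $\psi(z)\mapsto\psi(W^\top z)$ and takes $\psi_U$ to $\psi_{WU}$.

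We use two measurements. *Heterodyne detection* of a pure state $\psi$ returns $x\in\mathbb C^m$ with density $\pi^{-m}e^{-\|x\|^2}|\psi(\bar x)|^2$. *Photon counting* applies an interferometer of our choice and measures in the basis $|\nu\rangle$. Running time counts measurements and arithmetic operations on real numbers, with standard matrix factorizations available at polynomial cost.

### 2.2 Agnostic learning.

Given copies of an arbitrary state $\rho$, we seek $\hat U\in\mathrm{St}$ with $F(\hat U)\ge\mathrm{OPT}-\varepsilon$, where
$$
F(U)=\langle\psi_U,\rho\,\psi_U\rangle,\qquad \mathrm{OPT}=\max_{U\in\mathrm{St}}F(U)=F(U_\star).
$$
Let $\nu_0=(1^n,0^{m-n})$. If $W$ is a unitary completion of $U$, then $F(U)$ is the probability of counting $\nu_0$ after $W^*$. It can therefore be estimated within $\varepsilon$, with failure probability $\delta$, from $C\varepsilon^{-2}\log(2/\delta)$ copies. In particular, the success probability of a learner can be amplified by repetition.

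For $U,V\in\mathrm{St}$, define
$$
d(U,V)=\min\{\|X\|_F: X^*=-X,\ e^XU=V\Lambda\},
$$
where $\Lambda$ ranges over products of a permutation matrix and a diagonal unitary matrix. An anti-Hermitian $X$ is *horizontal at $U$* if $u_j^*Xu_j=0$ for all $j$ and $(I-UU^*)X(I-UU^*)=0$.

**Proposition 2.1.** *The function $d$ satisfies the triangle inequality, and its minimum is attained at an $X$ that is horizontal at $U$. Moreover,*
$$
d(U,V)\le3\|U-V\|_F,\qquad |F(U)-F(V)|\le3\,d(U,V).
$$

## 3. Initialization.

Let $\mathcal S$ be the real Euclidean space of Hermitian operators on $\mathbb C^m\otimes\mathbb C^m$ that are supported on the symmetric subspace. A tensor $\mathscr A\in\mathcal S$ is determined by the form $\mathscr A[v]=\langle v\otimes v,\mathscr A(v\otimes v)\rangle$. As in Iosue et al. (2025), we recover $U$ from the orthogonally decomposable tensor
$$
\mathscr T_U=\sum_{j=1}^n u_ju_j^*\otimes u_ju_j^*.
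$$

### 3.1 An estimator with bounded covariance.

Robust mean estimation needs a bound on the covariance, and for the raw fourth power of a sample this bound grows with $m$. We instead combine two samples. Define $\mathscr Y(x,x')\in\mathcal S$ by
$$
\mathscr Y(x,x')[v]=|v^*x|^2|v^*x'|^2-\tfrac14|v^*x|^4-\tfrac14|v^*x'|^4.
$$

**Proposition 3.1.** *If $x,x'$ are independent heterodyne samples of $\psi_U$ with $U\in\mathrm{St}$, then $\mathscr Y(x,x')$ has mean $\mathscr T_U$ and covariance at most $CI$ on $\mathcal S$.*

### 3.2 Decomposition under Frobenius error.

Algorithm 1 combines random slicing (see, e.g., Schramm and Steurer, 2017) with power iteration (Anandkumar et al., 2014). Auddy and Yuan (2025, Proposition 4.1) show that the error of power iteration is governed by the noise contracted along the signal directions, with no eigengap. We use a complex version of this argument separately for each component. The squared contractions sum to at most the squared Frobenius norm of the noise, so no factor of $n$ appears.

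> **Algorithm 1: Decomposition by slicing and power iteration**
>
> **Input:** $\hat{\mathscr T}\in\mathcal S$ and $\Delta>0$. Set $\beta=1+\Delta$, $\gamma=1/(12\beta)$, $\theta=c\gamma^2/\beta$ and $\theta_0=\min\{\theta,\Delta/\sqrt m\}$.
>
> 1. Repeat the following $\lceil m^C\exp(C\Delta^2/\theta^2)\rceil$ times.
>    - Draw a standard Gaussian element $G$ of the Euclidean space of Hermitian matrices. Let $v_0$ be a top unit eigenvector of the slice $\hat{\mathscr T}(G)=\operatorname{tr}_2[\hat{\mathscr T}(I\otimes G)]$.
>    - From $v_0$, take $\lceil\log(1/\theta_0)\rceil$ steps $v\leftarrow(I\otimes v^*)\hat{\mathscr T}(v\otimes v)$, normalizing each time. Discard a run that reaches zero.
>    - Keep $v$ if $\sin\angle(v,v_0)\le2\gamma$ and $\hat{\mathscr T}[v]\ge1-\gamma^2/2$.
> 2. Select a maximal set of kept vectors whose pairwise inner products have modulus at most $20\theta$.
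> 3. Delete or add arbitrary unit vectors to obtain $n$ columns. Return the nearest matrix in $\mathrm{St}$.

**Proposition 3.2.** *If $\|\hat{\mathscr T}-\mathscr T_U\|_F\le\Delta$ for some $U\in\mathrm{St}$, then with probability at least $0.9$ Algorithm 1 returns $U_0$ with $d(U_0,U)\le C\Delta(1+\Delta)^C$.*

The noise may be larger than every component of the signal. In that case some components are lost, but their number depends only on $\Delta$. Robust and list-decodable mean estimation now give the following initializations.

**Theorem 3.3.** *Using heterodyne detection alone, each of the following can be done with probability at least $0.8$.*

*(a) Given $0<\eta\le c$ with $\mathrm{OPT}\ge1-\eta$, find $U_0$ with $d(U_0,U_\star)\le C\eta^{1/4}$ in time $\mathrm{poly}(m,1/\eta)$.*

*(b) If $\mathrm{OPT}\ge\varepsilon$, find at most $\varepsilon^{-C}$ elements of $\mathrm{St}$, one of which satisfies $d(U_0,U_\star)\le\varepsilon^{-C}$, in time $\mathrm{poly}(m)\exp(\varepsilon^{-C})$.*

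## 4. Learning at High Fidelity.

### 4.1 Local search.

The first initialization lies in a region where $F$ is strongly concave along horizontal directions. The remaining error is removed by photon counting.

> **Algorithm 2: Coordinate ascent**
>
> **Input:** $U=U_0$ from Theorem 3.3(a). Set $h=c\varepsilon/m$ and $g=h\varepsilon/(2m)$.
>
> 1. Choose an orthonormal basis $\{X_a\}$ of the real space of matrices horizontal at $U$. Estimate $F(U)$ and every $F(e^{\pm hX_a}U)$ within $g/8$.
> 2. If some neighbor $e^{\pm hX_a}U$ has estimated gain at least $g/2$, move to it and repeat, for at most $\lceil4/g\rceil+1$ rounds. Otherwise return $U$.

**Theorem 4.1.** *There is a numerical constant $\eta_0>0$ with the following property. For every state $\rho$ with $\mathrm{OPT}\ge1-\eta_0$, Algorithm 2, initialized with $\eta=\eta_0$, returns $\hat U\in\mathrm{St}$ such that*
$$
F(\hat U)\ge\mathrm{OPT}-\varepsilon
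$$
*with probability at least $2/3$. The total time and number of copies are $\mathrm{poly}(m,1/\varepsilon)$.*

### 4.2 Necessity of a threshold.

Let $n=2$, and put both photons of $\rho$ in one mode $e_0$. Every matrix with columns $(e_0\pm w)/\sqrt2$, where $w\perp e_0$ is a unit vector, attains the optimal fidelity $1/2$. A perturbation of $\rho$ can therefore encode a hard problem in the choice of $w$. We use the Motzkin–Straus reduction familiar from separability testing (see, e.g., Ioannou, 2007).

**Theorem 4.2.** *Fix $\tau<1/2$. Suppose a quantum algorithm running in time $\mathrm{poly}(m,1/\varepsilon)$ finds $\hat U$ with $F(\hat U)\ge\mathrm{OPT}-\varepsilon$, with probability at least $2/3$, whenever $n=2$ and $\mathrm{OPT}\ge\tau$. Then $\mathsf{NP}\subseteq\mathsf{BQP}$.*

## 5. Learning at Arbitrary Fidelity.

We may assume $\mathrm{OPT}\ge\varepsilon$, since otherwise any output is correct. Theorem 3.3(b) then provides a center $U_0$ with $d(U_0,U_\star)\le R$, where $R=\varepsilon^{-C}\ge1/\varepsilon$. Choose coordinates in which $U_0=\binom{I_n}{0}$. For a large constant $C_0$, and then a large constant $C_1$, set
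$$
K=\lceil C_0R^2\rceil,\qquad B(r)=(Kr)^{C_1K}.
$$

### 5.1 Splitting the interferometer.

For an integer $r\ge1$ and $0<\sigma\le1$, an *$(r,\sigma)$-split point* is a matrix
$$
U=\Big(I+\sum_{a=1}^{r'}\mu_av_av_a^*\Big)e^XU_0. \tag{1}
$$
Here $r'\le r$, the columns of $V=[v_1,\ldots,v_{r'}]$ are orthonormal, $|1+\mu_a|=1$, and $X$ is horizontal at $U_0$. We also require
$$
\|\mu\|\le2R,\qquad\|X\|_F\le2R,\qquad\|X\|\le\sigma. \tag{2}
$$
Thus $U\in\mathrm{St}$. The first factor of (1) moves few modes, and the second moves every mode only slightly. The two scales can be separated as in the spectral regularity lemma (see, e.g., Szegedy, 2011). Put
$$
r_1=1,\qquad r_{t+1}=\lceil4R^2B(r_t)^{14}\rceil,\qquad T=\lceil(24R/\varepsilon)^2\rceil.
$$

**Proposition 5.1.** *For some $t\le T$ there is an $(r_t,B(r_t)^{-7})$-split point $U$ with $F(U)\ge\mathrm{OPT}-\varepsilon/4$. It satisfies (2) with $R$ in place of $2R$.*

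### 5.2 Reduction to a bounded number of statistics.

Write $XU_0=\binom{X_1}{X_2}$, with $X_1$ of size $n\times n$. The *scalar statistics* of a split point are the $\mu_a$, the norms $\|X_1\|_F$ and $\|X_2\|_F$, and the power sums
$$
p_{\mathbf a,\mathbf b}=\sum_{\ell=1}^n\prod_{i=1}^qV_{\ell a_i}\overline{V_{\ell b_i}},\qquad 1\le q\le K,\quad \mathbf a,\mathbf b\in[r']^q.
$$
Its *parameter vector* is $\xi=(V,\bar V,XU_0)$, an element of $\mathcal H=\mathbb C^{m\times r'}\oplus\mathbb C^{m\times r'}\oplus\mathbb C^{m\times n}$.

**Proposition 5.2.** *Fix $r'\le r$ and let $B=B(r)$. There is a positive semidefinite operator $M$ on $\mathcal H$, given explicitly in terms of $\rho$ by (5), such that $\operatorname{tr}M\le B$ and the following holds. If $U,U'$ are $(r,\sigma)$-split points with this $r'$, and each of their scalar statistics differs by at most $\zeta$, then*
$$
|F(U)-F(U')|\le\frac\varepsilon8+B\Big(\sqrt\sigma+\zeta+\|M^{1/2}(\xi-\xi')\|\Big).
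$$

Since $M$ has bounded trace, only a bounded number of linear functions of $\xi$ matter. A similar reduction for polynomials with bounded coefficient norm is used by Bakshi et al. (2025). In our problem that norm is unbounded, because one photon can fill the mode left by another. The scalar statistics account for these exchanges.

### 5.3 The search.

It remains to construct a split point with prescribed statistics. Those of $V$ are sums over rows, which permits dynamic programming. Those of $X$ are handled by convex programming and an adjustment of the norm. Section 7.4 specifies both steps.

> **Algorithm 3: Search over statistics**
>
> For every center from Theorem 3.3(b), every $t\le T$ and every $r'\le\min\{r_t,m\}$:
>
> 1. Estimate $M$ by photon counting, and let $\Pi$ project onto the leading eigenvectors of the estimate.
> 2. List one $V$ for each attainable rounded value of the power sums and of $\Pi(V,\bar V,0)$.
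> 3. For $b=1,2$, list one $X_b$ of small operator norm for each attainable rounded value of $\|X_b\|_F$ and $\Pi X_b$.
> 4. Combine these lists with a grid for $\mu$ through (1).
>
> **Return** the candidate with the largest estimated fidelity.

**Theorem 5.3.** *For every state $\rho$, Algorithm 3 returns $\hat U\in\mathrm{St}$ such that*
$$
F(\hat U)\ge\mathrm{OPT}-\varepsilon
$$
*with probability at least $2/3$. The time and number of copies are at most $m^{f(\varepsilon)}$, where $f(\varepsilon)=\exp\exp(\varepsilon^{-C})$.*

In particular, $\mathrm{OPT}$ can be estimated to any fixed accuracy in polynomial time. Boson sampling states can thus be tolerantly tested between any two fixed fidelities.

## 6. Concluding Remarks

Proper agnostic learning of boson sampling states admits a polynomial-time approximation scheme. It is fully polynomial at high fidelity and, unless $\mathsf{NP}\subseteq\mathsf{BQP}$, cannot be so below $1/2$.

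We have not optimized the constants. The exact threshold between $1/2$ and $1-\eta_0$ is unknown, and we do not know whether $f(\varepsilon)$ can be made polynomial in $1/\varepsilon$. Our class has at most one photon in each input mode and no squeezing. A constant rate of loss per photon makes all fidelities exponentially small in $n$, so that regime calls for a class of mixed states.

## References

Aaronson, S. and Arkhipov, A. (2011). The computational complexity of linear optics. *STOC*.

Aaronson, S. and Grewal, S. (2023). Efficient tomography of non-interacting-fermion states. *TQC*.

Anandkumar, A., Ge, R., Hsu, D., Kakade, S. and Telgarsky, M. (2014). Tensor decompositions for learning latent variable models. *JMLR* 15.

Arulandu, A., Chen, S., Chen, Z., Li, J. and Ma, E. (2026). Finding Gaussian structure in bosonic states. arXiv:2610.06810.

Arulandu, A., Diakonikolas, I., Kane, D. and Li, J. (2025). Agnostic product mixed state tomography via robust statistics. arXiv preprint.

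Auddy, A. and Yuan, M. (2025). On spectral learning for odeco tensors: perturbation, initialization, and algorithms. arXiv preprint.

Bakshi, A., Bostanci, J., Kretschmer, W., Landau, Z., Li, J., Liu, A., O'Donnell, R. and Tang, E. (2025). Learning the closest product state. *STOC*.

Barvinok, A. (2016). *Combinatorics and Complexity of Partition Functions*. Springer.

Charikar, M., Steinhardt, J. and Valiant, G. (2017). Learning from untrusted data. *STOC*.

Chen, S., Gong, W., Ye, Q. and Zhang, Z. (2025). Stabilizer bootstrapping: a recipe for efficient agnostic tomography and magic estimation. *STOC*.

Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A. and Stewart, A. (2017). Being robust (in high dimensions) can be practical. *ICML*.

Glynn, D. (2010). The permanent of a square matrix. *European J. Combin.* 31.

Grewal, S., Iyer, V., Kretschmer, W. and Liang, D. (2024). Agnostic tomography of stabilizer product states. arXiv preprint.

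Ioannou, L. (2007). Computational complexity of the quantum separability problem. *Quantum Inf. Comput.* 7.

Iosue, J., Wang, Y.-X., Datta, I., Ghosh, S., Oh, C., Fefferman, B. and Gorshkov, A. (2025). Higher moment theory and learnability of bosonic states. arXiv:2510.01610, revised 2026.

Kothari, P. and Steurer, D. (2017). Outlier-robust moment-estimation via sum-of-squares. arXiv preprint.

Motzkin, T. and Straus, E. (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* 17.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.

Schramm, T. and Steurer, D. (2017). Fast and robust tensor decomposition with applications to dictionary learning. *COLT*.

Szegedy, B. (2011). Limits of kernel operators and the spectral regularity lemma. *European J. Combin.* 32.

Zhao, X., Liao, P., Mele, F. A., Chabaud, U. and Zhuang, Q. (2024). Complexity of quantum tomography from genuine non-Gaussian entanglement. arXiv:2411.01609.

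## 7. Proofs

### 7.1 Proof of Result in Section 2

*Proof of Proposition 2.1.* The unitary completions of the matrices $U\Lambda$ form a coset of a closed subgroup of the unitary group. The function $d$ is the distance between such cosets in the bi-invariant Frobenius metric, so it satisfies the triangle inequality. A shortest geodesic is orthogonal to the coset from which it starts, and this is exactly horizontality.

Let $\vartheta_i$ be the principal angles between the ranges of $U$ and $V$. Their orthogonal complements have the same nonzero angles. Hence the complements have orthonormal bases with
$$
\|U_\perp-V_\perp\|_F^2=2\sum_i(1-\cos\vartheta_i)\le\|U-V\|_F^2.
$$
The unitary $W=[V,V_\perp][U,U_\perp]^*$ satisfies $WU=V$ and $\|\log W\|_F\le\frac\pi2\|W-I\|_F\le3\|U-V\|_F$.

For anti-Hermitian $X$ we have $\psi_{e^{tX}U}=e^{tD}\psi_U$, where $D=\sum_{i,j}X_{ij}z_i\partial_j$ is anti-Hermitian on the $n$-photon space. In coordinates with $U=\binom{I_n}0$,
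$$
D\psi_U=\Big(\sum_{j\le n}X_{jj}\Big)\psi_U+\sum_{j\le n,\ i\ne j}X_{ij}\,z_i\partial_j\psi_U. \tag{3}
$$
The vectors $z_i\partial_j\psi_U$ in the second sum are orthogonal to each other and to $\psi_U$. Their squared norm is $2$ if $i\le n$ and $1$ otherwise. The first coefficient in (3) is imaginary, so it does not contribute to the derivative $2\operatorname{Re}\langle\psi_U,\rho D\psi_U\rangle$ of the fidelity. This derivative is therefore at most $2\sqrt2\|X\|_F$ in modulus at every $U$. Integration finishes the proof. ∎

### 7.2 Proofs of Results in Section 3

*Proof of Proposition 3.1.* By unitary invariance take $U=\binom{I_n}0$. The coordinates of $x$ are independent and invariant under phase rotations. The pair $(\mathbb E|x_\ell|^2,\mathbb E|x_\ell|^4)$ equals $(2,6)$ for $\ell\le n$ and $(1,2)$ otherwise.

Let $\Sigma=\mathbb Exx^*$ and $\varsigma=v^*\Sigma v$. The parts of $\exp(v^*x+x^*v-\varsigma)$ of bidegrees $(1,1)$ and $(2,2)$ in $(\bar v,v)$ are
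$$
G_1(x)=|v^*x|^2-\varsigma,\qquad G_2(x)=\tfrac14|v^*x|^4-\varsigma|v^*x|^2+\tfrac12\varsigma^2.
$$
All terms containing $\varsigma$ cancel in the identity
$$
\mathscr Y(x,x')[v]=G_1(x)G_1(x')-G_2(x)-G_2(x').
$$
Since $\Sigma$ is diagonal, the exponential factors over coordinates. Its coefficient of $\bar v^av^b$ has the form $\prod_\ell H^{(\ell)}_{a_\ell b_\ell}(x_\ell)$ with $H^{(\ell)}_{00}=1$. Factors with $a_\ell\ne b_\ell$ have mean zero by phase invariance, and $H^{(\ell)}_{11}$ has mean zero. The factor $H^{(\ell)}_{22}$ occurs only when all four indices equal $\ell$. Its mean is $-1/2$ for $\ell\le n$ and zero otherwise. Thus $\mathbb E\mathscr Y[v]=\sum_{\ell\le n}|v_\ell|^4=\mathscr T_U[v]$.

Consider an entry of $\mathscr Y-\mathscr T_U$ whose four indices form the set $I$. It depends only on $(x_\ell,x'_\ell)_{\ell\in I}$, and by the above it vanishes when any one of these pairs is integrated out. Entries with different index sets are therefore orthogonal in $L^2$. Each set belongs to a bounded number of entries, and each entry has bounded second moment. Hence $\mathbb E|\langle\mathscr A,\mathscr Y-\mathscr T_U\rangle|^2\le C\|\mathscr A\|_F^2$ for every $\mathscr A$. ∎

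*Proof of Proposition 3.2.* Put $\mathscr E=\hat{\mathscr T}-\mathscr T_U$ and $e_j=\|\mathscr E(u_j\otimes I)\|_F$. Then $\sum_je_j^2\le\Delta^2$. By symmetry, contracting any of the four slots of $\mathscr E$ with $u_j$ gives Frobenius norm $e_j$. Call $j$ *good* if $e_j\le\theta$. At most $\Delta^2/\theta^2$ indices are not good.

**Slicing.** Fix a good $j$. The variables $g_i=u_i^*Gu_i$ are independent standard Gaussians. Write $G=g_ju_ju_j^*+G'$, with $G'$ independent of $g_j$. Then
$$
\hat{\mathscr T}(G)=\sum_ig_iu_iu_i^*+g_j\mathscr E(u_ju_j^*)+\mathscr E(G'),\qquad\mathbb E\|\mathscr E(G')\|_F^2\le\Delta^2.
$$
With probability at least $1/2$, we have $\max_{i\ne j}|g_i|\le C\sqrt{\log m}$ and $\|\mathscr E(G')\|_F\le2\Delta$. Conditionally on this event,
$$
g_j\ge2\max_{i\ne j}|g_i|+2\Delta/\theta
$$
with probability at least $m^{-C}\exp(-C\Delta^2/\theta^2)$. The first sum then has top eigengap at least $g_j/2$, and the other two terms have total norm at most $2\theta g_j$. The Davis–Kahan theorem gives $\sin\angle(v_0,u_j)\le8\theta\le\gamma$. With probability at least $0.9$, every good index receives such a start.

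**Power iteration.** Let $j$ be good, and write a unit vector as $v=au_j+w$ with $w\perp u_j$. Suppose $s=\|w\|\le3\gamma$. The signal part of the next iterate is $\sum_i|u_i^*v|^2(u_i^*v)u_i$. Its component along $u_j$ has size $(1-s^2)^{3/2}$, and the rest has norm at most $s^3$. Expanding the three copies of $v$ one at a time bounds the noise part by $3e_j+\Delta s^3$. Since $s\le1/(4\beta)$, the next sine is at most
$$
\frac{\beta s^3+3e_j}{(1-s^2)^{3/2}-3e_j-\Delta s^3}\le\frac s{12}+4e_j.
$$
A run starting within sine $3\gamma$ of $u_j$ therefore ends with
$$
\sin\angle(v,u_j)\le5e_j+\theta_0\le6\theta. \tag{4}
$$
Say that $v$ *matches* $j$ if (4) holds. For such $v$,
$$
\hat{\mathscr T}[v]\ge(1-36\theta^2)^2-\theta-6\theta\Delta\ge1-\gamma^2/2.
$$
Thus every good index is matched by a kept vector.

Conversely, if a kept vector is within sine $\gamma$ of a good $u_j$, its run started within sine $3\gamma$, so it matches $j$. Every unmatched kept vector is hence at sine more than $\gamma$ from every good $u_j$.

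**Selection.** Let $\mathscr T_g$ be the part of $\mathscr T_U$ with good indices. Then $\|\hat{\mathscr T}-\mathscr T_g\|_F\le2\Delta/\theta$. An unmatched kept vector has $\mathscr T_g[v]\le1-\gamma^2$, and so $(\hat{\mathscr T}-\mathscr T_g)[v]\ge\gamma^2/2$. If $N$ such vectors are selected, then
$$
\frac{N\gamma^2}2\le\frac{2\Delta}\theta\Big\|\sum_vvv^*\otimes vv^*\Big\|_F\le\frac{2\Delta}\theta\big(\sqrt N+400N\theta^2\big).
$$
For small $c$ we have $800\Delta\theta\le\gamma^2/4$, which gives $N\le64\Delta^2/(\theta^2\gamma^4)$.

At most one selected vector matches a given index, and vectors matching different indices never exclude each other. If a good $j$ has no selected match, maximality and (4) give an unmatched selected $v$ with $|u_j^*v|\ge14\theta$. By Bessel's inequality, at most $N/\theta^2$ good indices are lost in this way. Step 3 deletes at most $N$ further vectors.

Thus all but $C\Delta^2\beta^C$ of the final columns match distinct indices. By (4), the matrix $V$ of these columns satisfies
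$$
\|V-U\Lambda\|_F^2\le C\sum_j(e_j^2+\theta_0^2)+C\Delta^2\beta^C\le C\Delta^2\beta^C
$$
for some $\Lambda$. Projection onto $\mathrm{St}$ at most doubles the distance. Apply Proposition 2.1. ∎

We use the following published results, from Diakonikolas et al. (2017) and Charikar et al. (2017) respectively. The second is stated in a weakened form.

**Lemma 1.** *Let $P$ be a distribution on $\mathbb R^N$ with covariance at most $I$. Given samples from $Q$, each of the following can be done with probability at least $0.9$.*

*(a) If $d_{\rm TV}(P,Q)\le\delta\le c$, estimate the mean of $P$ within $C\sqrt\delta$ in time $\mathrm{poly}(N,1/\delta)$.*

*(b) If $Q\ge\alpha P$ with $\alpha\le1/2$, find at most $C/\alpha$ vectors, one of which is within $C/\alpha$ of the mean of $P$, in time $\mathrm{poly}(N,1/\alpha)$.*

*Proof of Theorem 3.3.* Let $P$ and $Q$ be the laws of $\mathscr Y(x,x')$ under two copies of $\psi_{U_\star}$ and of $\rho$. The two-copy fidelity is $\mathrm{OPT}^2$, so the Fuchs–van de Graaf inequality gives
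$$
d_{\rm TV}(P,Q)\le\sqrt{1-\mathrm{OPT}^2}.
$$
In case (a) this is at most $\sqrt{2\eta}$. Proposition 3.1 and Lemma 1(a) estimate $\mathscr T_{U_\star}$ within $\Delta=C\eta^{1/4}$.

In case (b), the measure $\min(P,Q)$ has mass at least $\alpha=\varepsilon^2/2$. Its normalization $P'$ satisfies $P'\le P/\alpha$ and $Q\ge\alpha P'$. The second moment of $P'$ about $\mathscr T_{U_\star}$ is at most $CI/\alpha$. This bounds its covariance by $CI/\alpha$ and its bias by $C\alpha^{-1/2}$. After rescaling, Lemma 1(b) gives a list containing a tensor within $\Delta=C\varepsilon^{-3}$ of $\mathscr T_{U_\star}$.

In both cases, run Algorithm 1 on each estimate and apply Proposition 3.2. ∎

### 7.3 Proofs of Results in Section 4

**Lemma 2.** *Let $X$ be horizontal at $U$ with $\|X\|_F=1$, and let $f(t)=F(e^{tX}U)$. For all real $t$,*
$$
|f''(t)|\le C,\qquad f''(t)\le-1+C\sqrt{1-f(t)}.
$$

*Proof of Theorem 4.1.* Choose a constant $\kappa\in(0,1/4)$ such that Lemma 2 gives $f''\le-1/2$ whenever $f\ge1-4\kappa$. Choose $\eta_0\le\kappa$ so that Theorem 3.3(a) gives $d(U_0,U_\star)\le\kappa^2/50$. Then $\mathrm{OPT}-F(U_0)<\kappa^2/16$. With polynomially many copies, all estimates in Algorithm 2 are accurate with probability at least $0.9$. We work on these events.

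Suppose $0<\delta=d(U,U_\star)\le\kappa$, and let $f$ be the fidelity along a minimizing horizontal curve of unit speed. Proposition 2.1 gives $f\ge1-4\kappa$ on $[0,\delta]$. Also $f'(\delta)=0$ by optimality. Strong concavity yields
$$
\mathrm{OPT}-F(U)\ge\delta^2/4,\qquad f'(0)\ge\mathrm{OPT}-F(U).
$$
By the first inequality, a point within $\kappa$ of $U_\star$ with $F(U)\ge F(U_0)$ is in fact within $\kappa/2$. Each accepted step has length at most $h\le\kappa/2$ and raises $F$ by at least $g/4$. By induction the iterates stay within $\kappa/2$ of $U_\star$, and there are at most $4/g$ moves.

If $\mathrm{OPT}-F(U)>\varepsilon$, the second inequality gives a unit horizontal direction with slope at least $\varepsilon$. The horizontal space has dimension at most $m^2$, so some $\pm X_a$ has slope at least $\varepsilon/m$. The corresponding neighbor gains at least $h\varepsilon/m-Ch^2\ge g$. Its estimated gain is at least $3g/4$, so the algorithm does not stop. ∎

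*Proof of Theorem 4.2.* Take a graph on $[N]$ with edge set $E\ne\emptyset$ and clique number $\omega$. Motzkin and Straus (1965) proved that the maximum of $\sum_{\{i,j\}\in E}p_ip_j$ over probability vectors $p$ is $(1-1/\omega)/2$.

Fix a rational $0<\delta\le\min\{1/4,1-2\tau\}$ and use modes $0,\ldots,N$. Let $\rho$ be $z_0^2/\sqrt2$ with probability $1-\delta$, and otherwise $z_iz_j$ for a uniformly random edge. This state is efficiently preparable.

For $U=[u,v]$, put $q_i=|u_i|^2+|v_i|^2$. Then $q_i\le1$ and $\sum_iq_i=2$. With $\lambda=\delta(1-1/\omega)/(2|E|)$,
$$
F(U)=2(1-\delta)|u_0v_0|^2+\frac\delta{|E|}\sum_{\{i,j\}\in E}|u_iv_j+u_jv_i|^2\le\frac{1-\delta}2q_0^2+\lambda(2-q_0)^2.
$$
The right side is convex in $q_0\in[0,1]$. It is largest at $q_0=1$, because $3\lambda\le(1-\delta)/2$. That value is attained by $u,v=(e_0\pm w)/\sqrt2$, where $w_i=\sqrt{p_i}$ for a maximizing $p$. Hence $\mathrm{OPT}=(1-\delta)/2+\lambda\ge\tau$.

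The displayed formula evaluates $F(\hat U)$ classically. Taking $\varepsilon=\delta/(8|E|N^2)$ therefore determines $\omega$. ∎

### 7.4 Proofs of Results in Section 5

*Proof of Proposition 5.1.* Take an anti-Hermitian $A$ with $e^AU_0=U_\star\Lambda$ and $\|A\|_F\le R$. Order its eigenvalues by decreasing modulus, padding with zeros. For some $t\le T$, those in positions $(r_t,r_{t+1}]$ have squared moduli summing to at most $(\varepsilon/24)^2$. Split $A=A_1+A_2+A_3$ into the commuting spectral parts before, within and after this range. With $\sigma=B(r_t)^{-7}$,
$$
\operatorname{rank}A_1\le r_t,\qquad\|A_2\|_F\le\varepsilon/24,\qquad\|A_3\|\le R/\sqrt{r_{t+1}}\le\sigma/2.
$$
Dropping $A_2$ lowers the fidelity by at most $\varepsilon/8$.

Let $Y$ consist of the first $n$ diagonal entries and the last $(m-n)\times(m-n)$ block of $A_3$. Then $\|Y\|\le\sigma/2$. The matrix $X=A_3-Y$ is horizontal, with $\|X\|\le\sigma$ and $\|X\|_F\le R$. The Trotter bound for anti-Hermitian matrices gives
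$$
\|e^{X+Y}-e^Xe^Y\|_F\le\tfrac12\|XY-YX\|_F\le\sigma R/2.
$$
The factor $e^Y$ only changes the phases of the columns of $U_0$. By Proposition 2.1, passing to $U=e^{A_1}e^XU_0$ loses at most a further $9\sigma R/2\le\varepsilon/8$. The spectral decomposition of $e^{A_1}$ puts $U$ in the form (1), with $\|\mu\|\le R$. ∎

In what follows, $O_*(x)$ denotes a quantity of norm at most $(Kr)^{CK}x$, with $C$ independent of $C_1$. The first lemma reduces the fidelity to $K+1$ Taylor coefficients, by the interpolation method of Barvinok (2016). The second describes these coefficients.

**Lemma 3.** *Let $U\in\mathrm{St}$, $Z=U-U_0$ and $\phi_U(s)=e^{-s\operatorname{tr}(U_0^*Z)}\psi_{U_0+sZ}$. On $\Omega=\{s\in\mathbb C:\operatorname{dist}(s,[0,1])<c\}$,*
$$
\|\phi_U(s)\|\le\exp(C\|Z\|_F^2).
$$

**Lemma 4.** *Let $U=U_0+Z$ be an $(r,\sigma)$-split point, and write $\psi_{U_0+sZ}=\sum_ks^k\Psi_k$. For $k\le K$,*
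$$
\Psi_k=\sum_\alpha\pi_\alpha\,J_\alpha(\xi^{\otimes q_\alpha})+O_*(\sqrt\sigma).
$$
*The sum has $O_*(1)$ terms, with the following properties.*

- *Each $\pi_\alpha$ is a polynomial of degree at most $CK$ in the scalar statistics, and the moduli of its coefficients sum to $O_*(1)$.*
- *Each $J_\alpha$ is a linear map on $\mathcal H^{\otimes q_\alpha}$, with $q_\alpha\le2K$ and $\|J_\alpha\|^2\le(2K)!$. It sends every standard basis vector to zero or to an $n$-photon state $|\nu\rangle$ that differs from $\nu_0$ in at most $2K$ modes.*
- *These polynomials and maps are explicit and depend only on $m,n,r',k$.*

*Moreover, $\operatorname{tr}(U_0^*Z)=\sum_a\mu_ap_{a,a}-\frac12(\|X_1\|_F^2+\|X_2\|_F^2)+O_*(\sigma)$, and $|\operatorname{tr}(U_0^*Z)|\le C(r+R^2)$.*

*Proof of Proposition 5.2.* Summing over the maps of Lemma 4 for all $k\le K$, define
$$
M=\sum_\alpha\sum_{i=1}^{q_\alpha}\operatorname{tr}_{\ne i}(J_\alpha^*\rho J_\alpha), \tag{5}
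$$
where $\operatorname{tr}_{\ne i}$ traces out every copy of $\mathcal H$ except the $i$th. Since $\operatorname{tr}(J_\alpha^*\rho J_\alpha)\le\|J_\alpha\|^2$, we have $\operatorname{tr}M=O_*(1)$.

For a positive operator $Q$ on a tensor product,
$$
\langle y\otimes w,Q(y\otimes w)\rangle\le\|w\|^2\langle y,(\operatorname{tr}_{\ne1}Q)y\rangle.
$$
Changing one copy of $\xi$ at a time therefore gives
$$
\rho^{1/2}J_\alpha(\xi^{\otimes q_\alpha}-\xi'^{\otimes q_\alpha})=O_*\big(\|M^{1/2}(\xi-\xi')\|\big).
$$
Put $\delta=\sqrt\sigma+\zeta+\|M^{1/2}(\xi-\xi')\|$. Lemma 4 now shows that $\rho^{1/2}(\Psi_k-\Psi'_k)=O_*(\delta)$ and $\Psi_k=O_*(1)$ for $k\le K$. It also shows that $\operatorname{tr}(U_0^*Z)-\operatorname{tr}(U_0^*Z')=O_*(\delta)$. Hence the Taylor coefficients of order at most $K$ of
$$
g(s)=\rho^{1/2}\big(\phi_U(s)-\phi_{U'}(s)\big)
$$
are $O_*(\delta)$. Since $\|Z\|_F,\|Z'\|_F\le4R$, Lemma 3 bounds $\|g\|$ by $2e^{CR^2}$ on $\Omega$.

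Fix a conformal map $\chi$ from the unit disc onto $\Omega$ with $\chi(0)=0$, and let $s_0=\chi^{-1}(1)$. Since $|\chi|\le2$, the coefficients of $g\circ\chi$ of order at most $K$ are again $O_*(\delta)$. The others have norm at most $2e^{CR^2}$ by Cauchy's estimate. Thus, for large $C_0$,
$$
\|g(1)\|\le O_*(\delta)+Ce^{CR^2}|s_0|^K\le O_*(\delta)+\varepsilon/16.
$$
Finally, $\sqrt{F(U)}=e^{\operatorname{Re}\operatorname{tr}(U_0^*Z)}\|\rho^{1/2}\phi_U(1)\|$, and the exponent is nonpositive. Therefore
$$
\big|\sqrt{F(U)}-\sqrt{F(U')}\big|\le\|g(1)\|+e^{CR^2}O_*(\delta)\le\varepsilon/16+O_*(\delta).
$$
Multiply by two and take $C_1$ large. ∎

*Proof of Theorem 5.3.* Fix a center with $d(U_0,U_\star)\le R$. Let $U$ be the split point of Proposition 5.1, with data $(\mu,V,X)$. Write $r=r_t$, $B=B(r)$ and $\sigma=B^{-7}$. We specify the steps of the algorithm and show that one candidate is nearly as good as $U$. Guesses for which a step fails are discarded.

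**Step 1: Estimating $M$.** Each entry of (5) is a sum of at most $Bm^{CK}$ known entries $\langle\nu|\rho|\nu'\rangle$. Here $\nu$ and $\nu'$ agree with $\nu_0$ outside a set $I$ of at most $4K$ modes, and both have the same number $p\le4K$ of photons in $I$.

For a unit $w\in\mathbb C^I$, photon counting measures the probability of finding all $p$ photons in mode $w$ and the pattern $\nu_0$ outside $I$. This probability is a homogeneous polynomial of bidegree $(p,p)$ in $(w,\bar w)$. Its coefficients are known nonzero multiples of the required entries. Interpolation on an integer grid recovers them from $\exp(K^C)$ such probabilities, with weights at most $\exp(K^C)$.

We can thus find a Hermitian $\hat M$ with $\|\hat M-M\|\le B^{-6}$. Let $\Pi$ project onto its eigenvectors with eigenvalue above $2B^{-6}$. Weyl's inequality gives $\operatorname{rank}\Pi\le B^7$, and $M\preceq2B\Pi+3B^{-6}I$. Hence
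$$
\|M^{1/2}y\|\le\sqrt{2B}\,\|\Pi y\|+2B^{-3}\|y\|\qquad(y\in\mathcal H). \tag{6}
$$

**Step 2: Constructing $V'$.** Consider the entries of $V^*V$, the power sums, and the coordinates of $\Pi(V,\bar V,0)$ in an orthonormal basis of the range of $\Pi$. These are at most $B^8$ real quantities. Each is a sum over the rows of $V$, and each row's contribution is bounded by $2$ and is $CK$-Lipschitz on the unit ball of $\mathbb C^{r'}$.

Restrict the rows to a net of that ball of mesh $B^{-10}/m$, and round their contributions to multiples of $B^{-10}/m$. Process the rows in order, storing one partial matrix for each reachable vector of rounded sums. There are at most $(mB)^{B^C}$ such vectors.

The rounded version of $V$ reaches one of the final vectors. The matrix stored there agrees with $V$ within $B^{-8}$ in every listed quantity. In particular, its Gram matrix is within $2rB^{-8}$ of $I$ in Frobenius norm, so its polar factor $V'$ is within $B^{-7}$ of it. By Cauchy–Schwarz, this replacement changes each power sum by at most $CKB^{-7}$. Thus $V'$ has orthonormal columns, its power sums are within $B^{-3}$ of those of $V$, and
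$$
\|\Pi(V-V',\bar V-\bar V',0)\|\le B^{-3}.
$$

**Step 3: Constructing $X'$.** The block $X_1$ lies in the space $\mathcal X_1$ of anti-Hermitian matrices with zero diagonal, and $X_2$ lies in $\mathcal X_2=\mathbb C^{(m-n)\times n}$. Regard both as real subspaces of $\mathcal H$. Any such pair determines a horizontal matrix of operator norm at most $\|X_1\|+\|X_2\|$. We treat each nonzero $\mathcal X_b$ separately.

Enumerate $y$ in a $\sigma$-net of the ball of radius $R$ in the range of $\Pi$, and enumerate $a\in\sigma\mathbb Z\cap[0,2R]$. For one choice, $\|\Pi X_b-y\|\le\sigma$ and $\sigma\le a-\|X_b\|_F\le2\sigma$. The convex set
$$
\{Y\in\mathcal X_b:\ \|Y\|\le2\sigma,\ \|\Pi Y-y\|\le2\sigma,\ \|Y\|_F\le a\}
$$
then contains a ball of radius $\sigma$ about $X_b$. The ellipsoid method finds a point $Y$ in it.

We next restore the Frobenius norm. Let $e_i$ be the standard basis vectors. For $b=1$, put $E_i=e_{2i-1}e_{2i}^*-e_{2i}e_{2i-1}^*$ for $i\le n/2$. For $b=2$, let the $E_i$ be the diagonal matrix units of $\mathcal X_2$. Choose signs greedily so that $Q=\sigma\sum_i\pm E_i$ satisfies
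$$
\|\Pi Q\|^2\le\sigma^2\sum_i\|\Pi E_i\|^2\le2\sigma^2B^7.
$$
We have $\|Q\|=\sigma$. Since $\|X_b\|\le\sigma$, counting singular values gives $\|X_b\|_F\le2\|Q\|_F$, and hence $a\le4\|Q\|_F$. There is therefore $\lambda\in[0,8]$ such that $X'_b=Y+\lambda Q$ has Frobenius norm $a$. This matrix satisfies
$$
\|X_b'\|\le10\sigma,\qquad\big|\|X'_b\|_F-\|X_b\|_F\big|\le2\sigma,\qquad\|\Pi(X_b'-X_b)\|\le B^{-3}.
$$

**Step 4: Conclusion.** A grid on the circle $|1+\mu_a|=1$ provides $\mu'_a$ within $B^{-3}$ of $\mu_a$. The data $(\mu',V',X')$ define an $(r,20\sigma)$-split point $U'$ on the candidate list. Its scalar statistics are within $B^{-3}$ of those of $U$. Also $\|\Pi(\xi-\xi')\|\le3B^{-3}$ and $\|\xi-\xi'\|\le B$. Proposition 5.2 and (6) give
$$
|F(U)-F(U')|\le\varepsilon/8+C/B\le\varepsilon/4.
$$
Thus $F(U')\ge\mathrm{OPT}-\varepsilon/2$. Estimating every candidate's fidelity within $\varepsilon/4$ and returning the best proves the guarantee. A union bound makes all photon-counting estimates accurate with probability at least $0.9$.

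Finally, $\log r_{t+1}\le CK\log(Kr_t)$ and $K,T\le\varepsilon^{-C}$. Every $B$ used is therefore at most $\exp\exp(\varepsilon^{-C})$. Each step costs at most $(mB)^{B^C}$, which gives the stated bound. ∎

### 7.5 Proofs of Lemmas

Lemmas 2 and 3 rest on a dimension-free estimate for permanents.

**Lemma 5.** *If $A$ is Hermitian and $0\preceq A\preceq(1+c)I$, then*
$$
\operatorname{per}A\le\exp\big(\operatorname{tr}(A-I)+C\|A-I\|_F^2\big).
$$

*Proof.* Let $x$ have independent uniform signs. The formula of Glynn (2010) reads $\operatorname{per}A=\mathbb E\prod_jx_j(Ax)_j$. Since $|w|\le e^{(|w|^2-1)/2}$,
$$
\operatorname{per}A\le\mathbb E\exp(x^\top Sx),\qquad S=(A^2-I)/2.
$$
Here $S\preceq2cI$, $\|S\|_F\le2\|A-I\|_F$ and $\operatorname{tr}S=\operatorname{tr}(A-I)+\frac12\|A-I\|_F^2$. Raise every eigenvalue of $S$ below $-2c$ to $-2c$. The resulting $S'$ satisfies
$$
S'\succeq S,\qquad\|S'\|\le2c,\qquad\|S'\|_F\le\|S\|_F,\qquad\operatorname{tr}S'\le\operatorname{tr}S+\|S\|_F^2/(2c).
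$$
The exponential moment bound in the proof of the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$
\mathbb E\exp(x^\top Hx)\le\exp(\operatorname{tr}H+C\|H\|_F^2)
$$
for real symmetric $H$ whose operator norm is below a numerical constant. Apply it to $H=\operatorname{Re}S'$. ∎

*Proof of Lemma 2.* The matrix $X$ is horizontal at every $e^{tX}U$, so it suffices to take $t=0$. Write $\psi=\psi_U$. By (3), $\langle\psi,D\psi\rangle=0$ and $1/2\le\|D\psi\|^2\le2$.

For complex $s$, we have $\|e^{sD}\psi\|^2=\operatorname{per}A$ with $A=U^*e^{(s-\bar s)X}U$. Horizontality gives $\operatorname{tr}(U^*XU)=0$, and $\|X^k\|_1\le1$ for $k\ge2$. For small $|s|$ it follows that $\|A-I\|_F\le C|s|$ and $|\operatorname{tr}(A-I)|\le C|s|^2$. Lemma 5 and Cauchy's estimate give $\|D^2\psi\|\le C$. Hence
$$
f''(0)=2\langle D\psi,\rho D\psi\rangle+2\operatorname{Re}\langle D^2\psi,\rho\psi\rangle
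$$
is bounded. With $\psi\psi^*$ in place of $\rho$, the right side equals $-2\|D\psi\|^2\le-1$. The replacement costs at most $C\|\rho-\psi\psi^*\|_1\le C\sqrt{1-f(0)}$. ∎

*Proof of Lemma 3.* For $s\in[0,1]$, the matrix $U_0+sZ$ is a convex combination of isometries. Also $\|Z\|\le2$. Thus $A=(U_0+sZ)^*(U_0+sZ)$ satisfies the hypothesis of Lemma 5 on $\Omega$, for small $c$. We have $\|A-I\|_F\le C\|Z\|_F$ and
$$
\operatorname{tr}(A-I)=2\operatorname{Re}\big(s\operatorname{tr}(U_0^*Z)\big)+|s|^2\|Z\|_F^2.
$$
The exponential factor in $\phi_U$ cancels the first term. ∎

*Proof of Lemma 4.* Write
$$
Z=\sum_a\mu_av_av_a^*U_0+N,\qquad N=\Big(I+\sum_a\mu_av_av_a^*\Big)(e^X-I)U_0.
$$
Then $\|N\|\le\sigma$, $\|N\|_F\le2R$, and
$$
\|N-XU_0-\tfrac12X^2U_0\|_1\le C(r+R^2)\sigma.
$$
Let $N_1=U_0^*N$. Since $X_1$ is anti-Hermitian with zero diagonal,
$$
\begin{gathered}
\sum_{\ell\le n}|N_{\ell\ell}|\le C(r+R^2),\qquad\|N-XU_0\|_F=O_*(\sigma),\\
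\operatorname{tr}N_1=-\tfrac12\big(\|X_1\|_F^2+\|X_2\|_F^2\big)+O_*(\sigma),\qquad\operatorname{tr}N_1^2=-\|X_1\|_F^2+O_*(\sigma).
\end{gathered} \tag{7}
$$
This proves the assertions about $\operatorname{tr}(U_0^*Z)$.

**Expansion over graphs.** We have
$$
\Psi_k=\frac1{k!}\sum_{\mathbf i,\mathbf j}Z_{i_1j_1}\cdots Z_{i_kj_k}\,z_{i_1}\cdots z_{i_k}\,\partial_{j_1}\cdots\partial_{j_k}(z_1\cdots z_n).
$$
Group the index tuples according to which indices coincide and which lie in $[n]$. A group is described by a directed multigraph with $k$ edges $j_q\to i_q$, whose vertices each have a prescribed range, $[n]$ or its complement. The tuples in the group are the injective labelings $\lambda$ of the vertices within these ranges.

Call a vertex *balanced* if its in-degree equals its out-degree. Its range is necessarily $[n]$. The monomial of a labeling is a multiple of a basis state $|\nu_\lambda\rangle$, with a multiplier that depends only on the group and is at most $\sqrt{(2k)!}$. We omit groups for which it is zero. The vector $\nu_\lambda$ is obtained from $\nu_0$ by adding in-degree minus out-degree at each label. It therefore depends only on the labels of the unbalanced vertices, and it determines those labels up to order.

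Extend the summand to all labelings, setting it to zero if two unbalanced vertices share a label or a range is violated. Apply Möbius inversion on the partitions of the vertex set. The moduli of the Möbius coefficients sum to at most $(2k)!$. Only partitions with at most one unbalanced vertex in each block contribute, and merging balanced vertices does not change any net degree. Thus $\Psi_k$ is a combination of $O_*(1)$ vectors of the form
$$
\sum_\lambda\prod_{(x\to y)}Z_{\lambda(y)\lambda(x)}\,|\nu_\lambda\rangle, \tag{8}
$$
with coefficients $O_*(1)$. In (8) the balanced labels range freely over $[n]$, and the unbalanced labels are distinct and lie in their prescribed ranges. The norm of (8) is at most $\sqrt{(2k)!}$ times the $\ell^2$ norm of its array of coefficients, indexed by the unbalanced labels.

Now expand each edge of (8) as $N$ or as one of the rank-one matrices. A rank-one edge gives a scalar $\mu_a$ and one vector factor at each end. An $N$-edge that is not a loop gives one matrix factor. Write an $N$-loop as two vector factors $(\sqrt{N_{\ell\ell}})_\ell$. A vertex of degree $j$ then occurs in exactly $j$ factors. By (7), every factor has $\ell^2$ norm at most $C(R+\sqrt r)$.

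We use the following form of Cauchy–Schwarz. If every variable occurs in at least two factors, then
$$
\sum_\lambda\prod_f|f(\lambda)|\le\prod_f\|f\|_2. \tag{9}
$$
This follows by summing out one variable at a time. To bound an array, we pair it with a unit test array in the unbalanced labels. It then suffices that each unbalanced vertex occurs in one other factor and each balanced vertex in two.

**Small terms.** Two kinds of connected component are *exceptional*: a single vertex with one $N$-loop, and a directed cycle of two $N$-edges. They contribute the scalars $\operatorname{tr}N_1$ and $\operatorname{tr}N_1^2$. We claim that a term is $O_*(\sqrt\sigma)$ if a balanced vertex $x$ outside these components meets an $N$-edge.

*Case 1: $x$ has degree at least four.* Fix its label $\ell$ and apply (9) to the other variables. The resulting bound contains $\prod_{f\ni x}\|f(\ell,\cdot)\|_2$. One of these norms comes from $N$ and is at most $\sqrt\sigma$. At least three others remain, so their product sums over $\ell$ to $O_*(1)$.

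*Case 2: $x$ has degree two.* Its $N$-edge is not a loop. Sum over the label of $x$ first. If its other edge has rank one, this produces a vector factor of norm at most $\sigma$. If both edges are $N$-edges, it produces $NN_1$, which has Frobenius norm at most $2R\sigma$.

Every other vertex keeps its number of factors, unless both $N$-edges join $x$ to the same vertex $y$. In that case the new factor is the diagonal of $NN_1$, and $y$ loses one factor. Since the component is not exceptional, $y$ is unbalanced or has degree at least four. Thus (9) applies in all cases, which proves the claim.

**Remaining terms.** In every other term, each balanced vertex outside the exceptional components meets only rank-one edges. Summing over its label gives a power sum $p_{\mathbf a,\mathbf b}$. At most $2K$ factors remain, and they are entries of $V$, $\bar V$ and $N$ at unbalanced labels.

The term is therefore a monomial in $\mu$, the power sums, $\operatorname{tr}N_1$ and $\operatorname{tr}N_1^2$, multiplied by $J\big((V,\bar V,N)^{\otimes q}\big)$ with $q\le2K$. The map $J$ sends the basis tensor corresponding to an admissible labeling of the unbalanced vertices to $|\nu_\lambda\rangle$. It sends every other basis tensor to zero. Each $|\nu\rangle$ has at most $(2K)!$ preimages, so $\|J\|^2\le(2K)!$.

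Finally, use (7) to replace $N$ by $XU_0$ and the two traces by their expressions in $\|X_1\|_F$ and $\|X_2\|_F$. This changes the sum by $O_*(\sigma)$ and gives the stated form. ∎
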